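\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,natbib,setspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eig}{\operatorname{eig}_{\min}}

\title{When Can a System of Synthetic Controls Be Solved?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\onehalfspacing

\begin{abstract}
Cao, Lu and Wu estimate the effects of a staggered policy by fitting a
synthetic control for every unit and solving the equations jointly. They
assume that the system is invertible. We determine when this assumption is
automatic, for stationary outcomes with a nonsingular covariance matrix and at
least one never-treated unit. It holds if at most three units are treated, if
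there are at most seven units, or if there are at most two factors and the
idiosyncratic errors are uncorrelated across units. In each case we bound the
smallest eigenvalue explicitly. The thresholds are jointly sharp: with eight or
more units, four or more of them treated, the assumption fails on an open set
of covariance matrices that contains a three-factor model. These results come
from a complete classification, for every number of factors, of the minimal
groups of units that can use only one another as donors.
\end{abstract}

\section{Introduction}

When a policy spreads from one region to the next, the best donors for a
treated region are often regions that adopt the policy too. \citet{CLW},
hereafter CLW, keep such regions in the donor pool. They fit a synthetic
control \citep{ADH} for each of $N$ units from all the others, stack the
weights in a matrix $B$, and solve for all treatment effects at once.
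\citet{CD} and \citet{DM} use related systems to handle spillovers.

However, the solution is unique only if a certain matrix built from $B$ is
invertible, and CLW assume that it is. The danger is a group of treated units
that use only one another as donors, since a common effect on the group cancels
from each of its equations. Synthetic control weights are sparse, so such
groups look easy to form. Two similar states might simply choose each other.
But the rows of $B$ are not arbitrary, because they all minimize the same
quadratic form. Which self-contained groups can the method actually produce?

We answer this question for every nonsingular covariance matrix. Call a minimal
self-contained group a \emph{closed class}. A closed class other than the whole
panel has at least four members. In a factor model with uncorrelated
idiosyncratic errors, one factor permits no such class, two factors permit only
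one, and three factors permit any family of disjoint groups of size four or
more. Hence, given a never-treated unit, invertibility can fail precisely when
there are at least eight units, at least four of them are treated, and at least
three factors are allowed.

The positive results are quantitative. With at most three treated units, we
bound the smallest eigenvalue in terms of a single variance ratio, whatever the
size of the panel. The negative result matters even where the assumption holds.
In an example with eight units and integer loadings, the CLW estimator has
asymptotic variance of about $965$, while a simple comparison with two
never-treated units has variance $1$. A small change in the loadings sends the
first number to infinity. Our population results concern stationary outcomes,
and we show that they do not extend to stochastic trends.

The paper connects two lines of work. The first studies the matrix of all
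synthetic control weights. The closest result is Proposition 1 of \citet{CD}:
if the network of positive weights is strongly connected, then $I-B$ has rank
$N-1$. \citet{DM} obtain invertibility of their system when every affected unit
gives positive weight to unaffected ones. \citet{BISW} read the weights as a
network and relate its eigenvector centrality to unbiased designs. These
results take the network as given. Our contribution is to derive its closed
classes from the fitting problem, which gives necessary and sufficient
conditions that do not involve the weights.

The second line concerns connectivity in sparse subspace clustering, where each
point is written as a linear combination of the others with least $\ell_1$
norm. \citet{NH} prove, under nondegeneracy conditions, that the resulting
graph is connected within subspaces of dimension two or three, and give a
counterexample in higher dimension. \citet{WWS} and \citet{LYV} study noisy and
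affine versions. Our threshold in the number of factors is an analogue of the
threshold of \citet{NH}. It needs a different argument, since our fits are
inexact, constrained to the simplex, and subject to heteroskedastic noise of
any size, and the direction of the links matters.

Section 2 states the classification and its consequences. Section 3 works out
the example, and Section 4 concludes. Appendix A contains the proofs. Appendix
B relates the covariance matrix to models for the outcomes.

\section{Invertibility of Synthetic Control Systems}

\subsection{The model}

There are $N\ge2$ units, indexed by $[N]=\{1,\dots,N\}$. No unit is treated in
the first $T$ periods. The units treated in period $T+s$ form the set $D_s$,
where $D_1\subseteq\dots\subseteq D_S=D$. Throughout, $1\le|D|\le N-1$.

Let $e_i$ be the $i$-th coordinate vector and let
$W_i=\{w\in\R^N_+:w_i=0,\ \sum_jw_j=1\}$. For a positive semidefinite matrix
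$\Sigma$, let
\begin{equation}\label{fit}
b_i\in\underset{w\in W_i}{\arg\min}\ (e_i-w)'\Sigma(e_i-w),
\qquad B=(b_1,\dots,b_N)'=(b_{ij}).
\end{equation}
When $\Sigma$ is the pre-treatment sample covariance matrix, these are the
weights $\widehat B$ of the synthetic control with an intercept \citep{FP},
which CLW use. When the outcomes are stationary with covariance matrix
$\Sigma$, they are the limiting weights; see Appendix B. If $\Sigma$ is
positive definite, then $B$ is unique and continuous in $\Sigma$.

For $r\ge1$, we call $\Sigma$ an \emph{$r$-factor matrix} if
\[
\Sigma=\Lambda\Lambda'+\operatorname{diag}(\psi_1,\dots,\psi_N),\qquad
\Lambda=(\lambda_1,\dots,\lambda_N)'\in\R^{N\times r},\quad \psi_i>0 .
\]
The loadings are unrestricted and need not have full rank. Additive unit and
time effects do not count as factors. Every positive definite matrix is an
$N$-factor matrix, so the case of large $r$ imposes no factor structure.

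\subsection{The invertibility assumption}

Let $\tau$ collect the effects on all treated observations, and let $A_s\tau$
be the $N$-vector of effects in period $T+s$. With outcome vectors $Y_t$ and
fitted intercepts $\widehat a$, the CLW estimator is
\[
\widehat\tau=\underset{g}{\arg\min}\sum_{s=1}^S
\Vert(I-\widehat B)(Y_{T+s}-A_sg)-\widehat a\Vert^2 .
\]
Put $M=(I-B)'(I-B)$ and $Q=\sum_sA_s'MA_s$, with sample versions $\widehat M$
and $\widehat Q$. The estimator is unique exactly when $\widehat Q$ is
invertible. Both theorems of CLW rest on the following condition, their
Assumption 2.1.

\begin{assumption}\label{inv}
The matrix $Q$ is nonsingular.
\end{assumption}

The matrix $Q$ is block diagonal with blocks $M_{D_sD_s}$. Since the sets $D_s$
are nested, its smallest eigenvalue is
\begin{equation}\label{eig}
\eig(Q)=\min\{\Vert(I-B)v\Vert^2:\ \Vert v\Vert=1,\ v_j=0\text{ for }j\notin D\}.
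\end{equation}
In particular, the adoption dates play no role.

\subsection{Closed classes}

Say that $i$ \emph{uses} $j$ if $b_{ij}>0$. A nonempty group of units is
\emph{closed} if its members use no unit outside it. A \emph{closed class} is a
minimal closed group. The closed classes are the recurrent classes of the
Markov chain with transition matrix $B$. They are disjoint, and their number is
$N-\operatorname{rank}(I-B)$.

It is always possible for $[N]$ to be the only closed class, as $\Sigma=I$
shows. The first theorem lists all other possibilities.

\begin{theorem}\label{classes}
Let $\mathcal C$ be a nonempty family of disjoint, nonempty, proper subsets of
$[N]$. Say that $\mathcal C$ occurs with $r$ factors if it is the family of
closed classes for some $r$-factor matrix $\Sigma$.

(a) No such family occurs with one factor.

(b) $\mathcal C$ occurs with two factors if and only if it consists of a single
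set, with at least four units.

(c) For $r\ge3$, $\mathcal C$ occurs with $r$ factors if and only if each of
its sets has at least four units.

\noindent
Whenever $\mathcal C$ occurs, $\Sigma$ can be chosen so that the $\psi_i$ are
equal and every covariance matrix near $\Sigma$ has the same closed classes.
\end{theorem}

Thus, for positive definite $\Sigma$, the rank of $I-B$ is $N-1$ if $N\le7$ or
$r\le2$, although the network need not be strongly connected. For $N\ge4$ and
$r\ge3$, the least possible rank is $N-\lfloor N/4\rfloor$. Two units never
give each other full weight when a third is available. In particular, the two
four-unit networks that \citet[Section 3.4.2]{CD} display to illustrate a lack
of connectivity cannot come from a nonsingular covariance matrix.

The idea behind the two-factor case is geometric. The donors of a unit are the
units whose loadings lie in a certain half-plane. From this we deduce that a
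closed group contains the most extreme loading in more than half of all
directions. Two disjoint groups cannot both do so. In three dimensions there is
room for any number of closed groups, which we place on slightly bent skew
segments.

\subsection{When the assumption holds}

\begin{theorem}\label{main}
Fix $N$, $D$ and $r$. Assumption \ref{inv} holds for every $r$-factor matrix
$\Sigma$ if and only if
\[
|D|\le3\qquad\text{or}\qquad N\le7\qquad\text{or}\qquad r\le2 .
\]
In every other case, it fails on an open set of positive definite matrices that
contains a three-factor matrix.
\end{theorem}

In the three favorable cases we can also say how far $Q$ is from being
singular. Define
\[
\kappa=\frac{\max_{i,j}(e_i-e_j)'\Sigma(e_i-e_j)}
{\min_i(e_i-b_i)'\Sigma(e_i-b_i)},\qquad
\chi=\frac{\max\{\max_{i,j}\Vert\lambda_i-\lambda_j\Vert^2,\ \max_i\psi_i\}}
{\min_i\psi_i}.
\]
The ratio $\kappa$ compares the largest variance of a difference between two
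units with the smallest variance of a synthetic control residual. We set
$\kappa=\infty$ if some unit is fitted perfectly.

\begin{theorem}\label{bounds}
(a) Let $\Sigma$ be positive semidefinite with $\kappa<\infty$, and let $B$ be
any solution of \eqref{fit}. If $|D|\le3$ or $N\le7$, then
\[
\eig(Q)\ge\frac1{256\,|D|\,\kappa^4}.
\]

(b) If $\Sigma$ is an $r$-factor matrix with $r\le2$, then
\[
\eig(Q)\ge\frac1{64\,|D|\,N^4\chi^4}.
\]
\end{theorem}

We do not claim that these constants or exponents are the best possible. Part
(a) applies to the sample covariance matrix as well. For invertibility alone,
even perfect fits are allowed, so the next result covers short panels with
$T<N$.

\begin{corollary}\label{sample}
Suppose that no unit's demeaned pre-treatment series lies on the segment
joining those of two other units. If $|D|\le3$ or $N\le7$, then $\widehat Q$ is
invertible for every choice of minimizing weights.
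\end{corollary}

The hypothesis holds almost surely if $T\ge3$ and the pre-treatment data have a
joint density.

The classification also gives the worst case under random assignment. The
critical number of treated units is then of order $N^{3/4}$.

\begin{corollary}\label{random}
Fix a positive definite $\Sigma$, and draw $D$ uniformly among sets of size
$k<N$. Assumption \ref{inv} fails with probability at most $k^4/(4N^3)$. If
$N\to\infty$ through multiples of four and $k^4/N^3\to c\in(0,\infty)$, the
largest failure probability over $\Sigma$ tends to $1-e^{-c/4}$, and it is
attained with three factors.
\end{corollary}

The inclusive method of \citet{DM} keeps only the equations of the affected
units, so it inverts $I-B_{DD}$. When its weights come from the common
criterion \eqref{fit}, we obtain the following counterpart of Theorem
\ref{main}.

\begin{corollary}\label{inclusive}
Fix $N$, $D$ and $r$. The matrix $I-B_{DD}$ is invertible for every $r$-factor
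matrix $\Sigma$ if and only if $|D|\le3$ or $r=1$. Its inverse is then
nonnegative, with row sums at most $8\kappa^2$ in the first case and
$4N^2\chi^2$ in the second. In every other case it is singular on an open set
of covariance matrices.
\end{corollary}

\subsection{Implementation}

The results suggest the following checks before computing $\widehat\tau$.

\begin{itemize}
\item[] \textsc{Step 1.} If $|D|\le3$ or $N\le7$, and no three demeaned series
are collinear, then $\widehat Q$ is invertible.
\item[] \textsc{Step 2.} Otherwise, list the closed classes of $\widehat B$. If
there is only one, or if none is wholly treated, then $\widehat Q$ is
invertible by Lemma \ref{reduce}(a).
\item[] \textsc{Step 3.} If $\widehat Q$ is invertible, inspect
$-\widehat M_{D_sD_s}^{-1}\widehat M_{D_sD_s^c}$. These are the weights that
the estimator implicitly puts on untreated units in period $T+s$. The next
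section shows that they can be very large.
\end{itemize}

\section{An Example with Eight Units}

\subsection{Design}

The smallest failure that Theorem \ref{main} permits has eight units, four
treated units and three factors. Let the untreated outcomes be stationary with
mean zero and covariance matrix $\Lambda\Lambda'+I$, where, for
$0\le\xi\le1/2$,
\begin{align*}
\lambda_1,\lambda_2&=(\pm4,0,\xi)', & \lambda_3,\lambda_4&=(\pm2,0,\xi+1)',\\
\lambda_5,\lambda_6&=(0,\pm4,-\xi)', & \lambda_7,\lambda_8&=(0,\pm2,-\xi-1)'.
\end{align*}
Odd indices take the plus sign. The eigenvalues of $\Sigma$ lie between $1$ and
$41$. Let $D=\{1,2,3,4\}$. The target is the average effect on these four units
in the last period. Write $\bar y_{56}$ and $\bar y_{78}$ for the average
outcomes of the two never-treated pairs in that period.

\subsection{Results}

Define
\[
\delta=\frac{2\max\{1-50\xi,\,0\}}{115+200\xi+304\xi^2},\qquad
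w=\frac{25-(14+2\xi)\delta}{39},\qquad \beta=w+\delta .
\]

\begin{theorem}\label{example}
(a) If $1/50\le\xi\le1/2$, Assumption \ref{inv} fails.

(b) If $0\le\xi<1/50$, it holds. With the population weights, the CLW estimator
imputes the average untreated outcome of units 1--4 by
$(1-\omega)\bar y_{56}+\omega\bar y_{78}$, where
\[
\omega=\frac{\beta(1+\beta^2)}{\delta(2+\beta^2)}-\frac{\beta^2}{2(2+\beta^2)} .
\]
Its error has variance
\begin{equation}\label{var}
\Big(\omega+2\xi+\frac12\Big)^2+\frac14+\frac{\omega^2+(1-\omega)^2}{2},
\end{equation}
which grows like $(1-50\xi)^{-2}$ as $\xi\uparrow1/50$.
\end{theorem}

The error in part (b) is the limiting error in Theorem 2.1 of CLW. At $\xi=0$
we have $\delta=2/115$ and $\beta=15/23$, so $\omega=56325/2566\approx21.95$.
Every row of $B$ is a vector of convex weights, yet the estimator puts weight
of about $22$ on one pair of controls and $-21$ on the other. Its variance is
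about $965$. Formula \eqref{var} holds for any value of $\omega$. At $\xi=0$ it
gives $1$ for a comparison with units 5 and 6 alone ($\omega=0$), and $3/2$ for
difference-in-differences ($\omega=1/2$). The data are therefore informative,
and the loss comes from solving the system.

\section{Conclusion}

Synthetic controls fitted with one criterion constrain each other. For
stationary outcomes with a nonsingular covariance matrix and a never-treated
unit, these constraints make the invertibility assumption of CLW redundant in
three cases: at most three treated units, at most seven units, or at most two
factors with uncorrelated errors. Outside these cases the assumption is a real
restriction. Its failure survives small changes in the covariance matrix and
arbitrarily long pre-treatment samples, and the variance of the estimator can
diverge as failure is approached. Our arguments use the common criterion, so
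they do not cover predictor weights that are tuned separately for each unit.

\appendix
\numberwithin{equation}{section}

\section{Proofs of Results}

Write $\Sigma$ as the Gram matrix of vectors $p_1,\dots,p_N$, and put
$q_i=\sum_jb_{ij}p_j$ and $u_i=p_i-q_i$. By \eqref{fit}, $q_i$ is the
projection of $p_i$ on the convex hull of the other vectors. A vector
$b_i\in W_i$ solves \eqref{fit} if and only if
\begin{equation}\label{foc}
\langle u_i,p_j-q_i\rangle\le0\quad\text{for all }j\ne i,
\text{ with equality if }b_{ij}>0 .
\end{equation}
For an $r$-factor matrix, put $\rho_i=\lambda_i-\sum_jb_{ij}\lambda_j$. Then
$\langle u_i,p_j\rangle=\rho_i'\lambda_j-\psi_jb_{ij}$ for $j\ne i$. So
\eqref{foc} holds if and only if, for some number $\mu_i$, the function
$\ell_i(z)=\rho_i'z-\mu_i$ satisfies
\begin{equation}\label{half}
\psi_jb_{ij}=\max\{\ell_i(\lambda_j),0\}\quad\text{for all }j\ne i .
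\end{equation}

Let $X_0,X_1,\dots$ be the Markov chain with transition matrix $B$. For a
nonempty group $G$, let $h(G)$ be the largest expected time to leave $G$, over
starting points in $G$. We use two standard facts about finite chains; see
\citet{KS} for background. First, the following are equivalent: $h(G)<\infty$;
$G$ contains no closed class; $I-B_{GG}$ is invertible. In that case
$(I-B_{GG})^{-1}=\sum_{t\ge0}B_{GG}^t$ is nonnegative and its largest row sum
is $h(G)$. Second, for $v\in\R^N$ and a stopping time $\zeta$ with finite mean,
Dynkin's formula gives
\begin{equation}\label{dynkin}
v_i-E_i[v_{X_\zeta}]=E_i\Big[\sum_{t<\zeta}(v-Bv)_{X_t}\Big].
\end{equation}

\begin{lemma}\label{reduce}
(a) If $Q$ is singular, there are two distinct closed classes, one of which is
contained in $D$.

(b) If $\min\{h(G),h(G^c)\}\le H<\infty$ for every nonempty $G\subseteq D$,
then $\eig(Q)\ge1/(4|D|H^2)$.
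\end{lemma}

\begin{proof}
Let $v\ne0$ vanish outside $D$, and scale it so that
$\max_iv_i=\max_i|v_i|=1$. Then $\min_iv_i\le0$ and $\Vert v\Vert^2\le|D|$.

(a) By \eqref{eig}, we can choose $v$ with $Bv=v$. The sets on which $v$ is
largest and smallest are then disjoint and closed, and the first lies in $D$.
Each contains a closed class.

(b) Let $G=\{i:v_i>1/2\}\subseteq D$. If $h(G)\le H$, start the chain where
$v_i=1$ and stop it on leaving $G$. Otherwise start it outside $D$, where
$v_i=0$, and stop it on leaving $G^c$. In both cases \eqref{dynkin} gives
$1/2\le H\Vert(I-B)v\Vert$. The bound follows from \eqref{eig}.
\end{proof}

\begin{lemma}\label{three}
Let $G\ne[N]$ have at most three units. Suppose that $u_k\ne0$ and
$\max_{i,j}\Vert p_i-p_j\Vert^2\le\kappa_G\Vert u_k\Vert^2$ for every $k\in G$.
Then $h(G)\le8\kappa_G^2$.
\end{lemma}

\begin{proof}
Rescale so that $\max_{i,j}\Vert p_i-p_j\Vert=1$. Then
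$1/\kappa_G\le\Vert u_k\Vert^2\le1$ for $k\in G$. Let $\nu\in\R^N_+$ have
support $F\subseteq G$, and put
\[
x'=\nu'(I-B),\qquad \Delta=\Delta(\nu)=\tfrac12\Vert x\Vert_1,\qquad
\varepsilon_i=\sum_{j\notin F}b_{ij}.
\]
The entries of $x$ sum to zero, so its positive and negative parts each have
mass $\Delta$. Hence
$\Vert\sum_i\nu_iu_i\Vert=\Vert\sum_jx_jp_j\Vert\le\Delta$. We show that
\begin{equation}\label{mass}
\Vert\nu\Vert_1\le8\kappa_G^2\,\Delta(\nu).
\end{equation}

\noindent\underline{Step 1}
We record three bounds for $k\in F$.
\begin{itemize}
\item[(i)] If no unit of $F$ uses $k$, then $\nu_k=x_k\le\Delta$.
\item[(ii)] If every other unit of $F$ uses $k$, then
$\nu_k\le\kappa_G\Delta$. To see this, pick $o\notin G$. By \eqref{foc},
$\langle u_i,p_k-p_o\rangle\ge0$ for $i\in F\setminus\{k\}$, and
$\langle u_k,p_k-p_o\rangle\ge\Vert u_k\Vert^2$. Therefore
$\nu_k/\kappa_G\le\langle\sum_i\nu_iu_i,\,p_k-p_o\rangle\le\Delta$.
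\item[(iii)] In all cases,
$\nu_k\varepsilon_k\le-\sum_{j\notin F}x_j\le\Delta$.
\end{itemize}
If $|F|\le2$, each $k\in F$ falls under (i) or (ii), so
$\Vert\nu\Vert_1\le2\kappa_G\Delta$.

\medskip\noindent\underline{Step 2}
Let $|F|=3$. We claim that $\nu_k\le2\kappa_G\Delta$ for some $k\in F$. This is
clear if some $k$ falls under (i) or (ii), or has $\varepsilon_k=1$. Otherwise,
within $F$, each unit is used by exactly one unit and uses at least one. The
links in $F$ then form a cycle, and we label its units so that $i$ uses $i+1$
modulo $3$.

Put $d_i=p_i-p_{i+1}$. Then
$\Vert u_i-d_i\Vert=\Vert p_{i+1}-q_i\Vert\le\varepsilon_i$. By \eqref{foc},
$\langle u_i,d_i\rangle=\Vert u_i\Vert^2$ and
$\langle u_i,d_{i+1}\rangle\ge0$. Since $d_1+d_2+d_3=0$, it follows that
$\langle u_1,d_3\rangle\le-1/\kappa_G$. Also $\langle u_3,d_1\rangle\ge0$, so
\[
\frac1{\kappa_G}\le\langle u_3,d_1\rangle-\langle u_1,d_3\rangle
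=\langle u_3-d_3,d_1\rangle-\langle u_1-d_1,d_3\rangle
\le\varepsilon_3+\varepsilon_1 .
\]
Some $\varepsilon_k$ is thus at least $1/(2\kappa_G)$, and (iii) proves the
claim.

\medskip\noindent\underline{Step 3}
For this $k$, the vector $\nu-\nu_ke_k$ has two nonzero entries, and
$\Delta(\nu-\nu_ke_k)\le\Delta+\nu_k$. By Step 1,
\[
\Vert\nu\Vert_1\le2\kappa_G\Delta+2\kappa_G(1+2\kappa_G)\Delta
\le8\kappa_G^2\Delta .
\]
This proves \eqref{mass}. The stationary distribution of a closed class has
$\Delta=0$, so $G$ contains no closed class. Now let $\nu'$ be row $i$ of
$(I-B_{GG})^{-1}$, extended by zeros. Then $x$ equals $e_i$ on $G$ and is
nonpositive elsewhere, so $\Delta=1$. By \eqref{mass}, the row sum is at most
$8\kappa_G^2$.
\end{proof}

\begin{lemma}\label{two}
Let $\Sigma$ be an $r$-factor matrix and let $\emptyset\ne G\ne[N]$. If $r=1$,
then $h(G)\le4N^2\chi^2$. If $r=2$, then
$\min\{h(G),h(G^c)\}\le4N^2\chi^2$.
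\end{lemma}

\begin{proof}
Neither rescaling $\Sigma$ nor translating all loadings changes $B$ or $\chi$.
We may therefore assume $\min_j\psi_j=1$ and $\lambda_1=0$. Then
$1\le\psi_j\le\chi$, and all $\Vert\lambda_j\Vert$ and
$\Vert\lambda_j-\lambda_k\Vert$ are at most $\sqrt\chi$. By \eqref{half},
\begin{equation}\label{own}
\ell_i(\lambda_i)=\Vert\rho_i\Vert^2+\sum_jb_{ij}\ell_i(\lambda_j)
=\Vert\rho_i\Vert^2+\sum_j\psi_jb_{ij}^2\ge\frac1N .
\end{equation}

\noindent\underline{Step 1}
For $j\in G$, define the open convex cone
\[
K_j=\{\theta\in\R^r:\theta'(\lambda_j-\lambda_k)>0\text{ for all }k\notin G\}.
\]
The union of these cones is
\[
\Omega(G)=\Big\{\theta:\max_{j\in G}\theta'\lambda_j
>\max_{k\notin G}\theta'\lambda_k\Big\},
\]
an open cone that omits the origin. Call $G$ \emph{narrow} if each connected
component of $\Omega(G)$ lies in a half-space of the form
$\{\theta:n'\theta>0\}$.

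If $r=1$, the components are half-lines, so $G$ is narrow. If $r=2$, the
components are open sectors, or the whole punctured plane. A group that is not
narrow then has a component of angle greater than $\pi$. Since $\Omega(G)$ and
$\Omega(G^c)$ are disjoint, at least one of $G$ and $G^c$ is narrow. It remains
to show that $h(G)\le4N^2\chi^2$ for a narrow $G$.

\medskip\noindent\underline{Step 2}
For each component, choose one such vector $n$, of length $\sqrt\chi$. If
$j\in G$ and $K_j\ne\emptyset$, let $n_j$ be the vector chosen for the
component that contains $K_j$. For all other units let $n_j=0$. Put
$g_j=n_j'\lambda_j$, so that $|g_j|\le\chi$, and put
$\varepsilon_i=\sum_{k\notin G}b_{ik}$. We claim that
\begin{equation}\label{drift}
(g-Bg)_i\ge\frac1N-3N\chi^2\varepsilon_i\quad\text{for all }i\in G .
\end{equation}
If $\chi\varepsilon_i\ge1/N$, the right side is at most $-2\chi$, and the claim
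holds.

Suppose instead that $\gamma=1/N-\chi\varepsilon_i>0$. For $k\notin G$,
\eqref{half} gives $\ell_i(\lambda_k)\le\chi\varepsilon_i$, so
$\rho_i'(\lambda_i-\lambda_k)\ge\gamma$ by \eqref{own}. Hence $K_i$ contains
the open ball with center $\rho_i$ and radius $\gamma/\sqrt\chi$. Since
$n_i'\theta>0$ on this ball, $n_i'\rho_i\ge\gamma$.

Next, if $b_{ij}>\chi\varepsilon_i$, then $j\in G$ and
$\ell_i(\lambda_j)=\psi_jb_{ij}>\chi\varepsilon_i$. Thus
$\rho_i\in K_i\cap K_j$, and $n_j=n_i$. The remaining units receive total
weight at most $N\chi\varepsilon_i$. Therefore
\[
(g-Bg)_i=n_i'\rho_i+\sum_jb_{ij}(n_i-n_j)'\lambda_j
\ge\gamma-2N\chi^2\varepsilon_i ,
\]
which implies \eqref{drift}.

\medskip\noindent\underline{Step 3}
We finish with the drift argument of \citet{Foster}. Let
$\phi=Ng+3N^2\chi^2\mathbf 1_G$. Then $0\le\phi\le4N^2\chi^2$, and
$\phi-B\phi\ge1$ on $G$ by \eqref{drift}. Apply \eqref{dynkin} to $\phi$ at the
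minimum of $t$ and the exit time from $G$. Letting $t\to\infty$ gives
$h(G)\le4N^2\chi^2$.
\end{proof}

\begin{lemma}\label{segments}
For every $J\ge1$ there are points $c_l\in\R^3$ and orthonormal pairs
$(d_l,n_l)$, $l=1,\dots,J$, such that the segments $I_l=\{c_l+td_l:|t|\le1\}$
satisfy
\begin{equation}\label{frame}
|d_l'(z-c_l)|<1\quad\text{and}\quad n_l'(z-c_l)<0
\qquad\text{for all }z\in I_m,\ m\ne l .
\end{equation}
\end{lemma}

\begin{proof}
The case $J=1$ is trivial. Given $J$ segments, choose coordinates in which
$c_J=0$, $d_J=(1,0,0)'$ and $n_J=(0,0,1)'$. For a small $\eta>0$ put
$\varphi=\eta^3$. Replace $n_J$ by the unit vector in the direction
$(0,-\eta,1)'$, and add a segment with
\[
c_{J+1}=(0,\eta,0)',\qquad d_{J+1}=(\cos\varphi,0,\sin\varphi)',\qquad
n_{J+1}\propto(-\sin\varphi,\eta,\cos\varphi)'.
\]
When $\{l,m\}=\{J,J+1\}$ and $z=c_m+td_m$, the first expression in
\eqref{frame} is $|t|\cos\varphi<1$. The second is a positive multiple of
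$\pm t\sin\varphi-\eta^2$, which is negative. As $\eta\to0$, both triples
$(c,d,n)$ converge to the original $J$-th triple. The other inequalities are
strict and the segments are compact, so they persist for small $\eta$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{classes}}]
A group that contains a closed class has $h=\infty$. Since $\Sigma$ is positive
definite, every $u_k$ is nonzero. By Lemma \ref{three}, a closed class other
than $[N]$ has at least four units. By Lemma \ref{two}, there is no such class
if $r=1$. If $C$ is one of two or more closed classes, then
$h(C)=h(C^c)=\infty$, which Lemma \ref{two} excludes if $r=2$. This proves
necessity.

For sufficiency, let $\mathcal C=\{C_1,\dots,C_J\}$ with every $|C_l|\ge4$.

\medskip\noindent\underline{Step 1}
We choose the loadings. If $J\ge2$, take $J+1$ segments from Lemma
\ref{segments} and put $z_0=c_{J+1}$. If $J=1$, work in $\R^2$ with $c_1=0$,
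$d_1=(1,0)'$, $n_1=(0,1)'$ and $z_0=-n_1$. In both cases there is
$t^*\in(0,1)$ such that, for each $l\le J$,
\begin{equation}\label{slack}
|d_l'(z-c_l)|<t^*\quad\text{and}\quad n_l'(z-c_l)<0
\end{equation}
whenever $z=z_0$ or $z$ lies on another segment.

Give the loading $z_0$ to every unit outside $\bigcup_lC_l$. Number the units
of $C_l$ as $1,\dots,k$. Since $k\ge4$, we can choose
\[
-1=t_1<t_2<\dots<t_{k-1}<t_k=1\qquad\text{with }t_2=-t^*,\ t_{k-1}=t^* .
\]
For a small $\eta>0$, set $\lambda_j=c_l+t_jd_l+\eta(1-t_j^2)n_l$. The
\emph{neighbors} of $j$ are those of $j-1$ and $j+1$ that lie in
$\{1,\dots,k\}$.

\medskip\noindent\underline{Step 2}
We solve \eqref{fit} for $\Sigma_0=\Lambda\Lambda'$. For $j\in C_l$, let $q_j$
be the projection of $\lambda_j$ on the convex hull of its neighbors' loadings.
We claim that, for small $\eta$, the point $q_j$ gives positive weight to each
neighbor, and
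\begin{equation}\label{strict}
(\lambda_j-q_j)'(\lambda_i-q_j)<0
\quad\text{for every unit $i$ other than $j$ and its neighbors.}
\end{equation}

For $j=1$ we have $q_1=\lambda_2$. As $\eta\to0$, the left side of
\eqref{strict} tends to $-(1-t^*)\{d_l'(z-c_l)+t^*\}$, where $z$ is the limit
of $\lambda_i$. This is negative, because $t_i>-t^*$ if $i\in C_l$, and by
\eqref{slack} if $i\notin C_l$. The case $j=k$ is symmetric.

For $1<j<k$, the point $q_j$ tends to $c_l+t_jd_l$, so it lies strictly between
the two neighbors for small $\eta$. Put
$\theta=n_l+\eta(t_{j-1}+t_{j+1})d_l$. For $i\in C_l$,
\[
\theta'(\lambda_i-\lambda_{j-1})=\eta(t_i-t_{j-1})(t_{j+1}-t_i).
\]
This is zero at the neighbors, positive at $j$, and negative at the other units
of $C_l$. The loadings of $C_l$ lie in a plane with directions $d_l$ and $n_l$.
Hence $\lambda_j-q_j$ is a positive multiple of $\theta$, and \eqref{strict}
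holds for $i\in C_l$. For $i\notin C_l$, we have
$\theta'(\lambda_i-q_j)\to n_l'(z-c_l)<0$. This proves the claim, and we now
fix $\eta$.

By \eqref{foc}, $q_j$ is the projection of $\lambda_j$ on the convex hull of
all other loadings. By \eqref{strict}, any weights that represent $q_j$ are
supported on the neighbors. So \eqref{fit} has a unique solution for unit $j$
at $\Sigma_0$.

\medskip\noindent\underline{Step 3}
Let $\Sigma$ be positive definite and close to $\Sigma_0$. By uniqueness and
the compactness of $W_j$, the vector $b_j$ is close to the solution in Step 2.
Its weights on the neighbors therefore remain positive. The strict inequalities
$(e_j-b_j)'\Sigma(e_i-b_j)<0$ in \eqref{strict} also persist, so all other
weights are zero by \eqref{foc}. Thus each unit of $C_l$ uses exactly its
neighbors, and $C_l$ is a closed class.

Take $\Sigma=\Sigma_0+\psi I$ with $\psi>0$ small. Any further closed class
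would consist of units with loading $z_0$. A member $i$ of it would have
$\rho_i=0$, so $\ell_i$ would be constant. By \eqref{half}, $i$ would use every
other unit, including those of $C_1$, which is a contradiction. The closed
classes are therefore exactly $C_1,\dots,C_J$.

Finally, every unit has a path of positive weights into some $C_l$. These
weights stay positive under a small change in $\Sigma$, so no new closed class
appears. For $r>3$, append zero columns to $\Lambda$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Suppose $Q$ is singular. By Lemma \ref{reduce}(a), there are two closed
classes, one of them in $D$. Theorem \ref{classes} then gives $|D|\ge4$,
$N\ge8$ and $r\ge3$.

Conversely, suppose these three inequalities hold, and pick $C\subseteq D$ with
$|C|=4$. By Theorem \ref{classes}, both $C$ and $C^c$ are closed for all
$\Sigma$ near some three-factor matrix. For these $\Sigma$ we have
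$(I-B)\mathbf 1_C=0$, so $Q$ is singular by \eqref{eig}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{bounds}}]
Let $\emptyset\ne G\subseteq D$. In case (a), one of $G$ and $G^c$ has at most
three units. By Lemma \ref{three}, we may apply Lemma \ref{reduce}(b) with
$H=8\kappa^2$. In case (b), Lemma \ref{two} lets us take $H=4N^2\chi^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{example}}]
We first verify the weights using \eqref{half}. By symmetry it is enough to
consider units 1 and 3.

Unit 1 gives full weight to unit 3. Indeed, in that case $\rho_1=(2,0,-1)'$,
and we choose $\mu_1$ so that $\ell_1(\lambda_3)=1$. Then $\ell_1$ equals $-10$
at unit 2, $-7$ at unit 4, $2\xi-2$ at units 5 and 6, and $2\xi-1$ at units 7
and 8. None of these is positive.

Unit 3 gives weight $w$ to unit 1, weight $1-\beta$ to unit 4, and weight
$\delta/2$ to each of units 5 and 6. These weights are feasible because
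$0\le\delta\le2/115$. They give $\rho_3=(\alpha_1,0,\alpha_3)'$, where
\[
\alpha_1=4-6w-2\delta=\frac{6+(6+12\xi)\delta}{39},\qquad
\alpha_3=w+(1+2\xi)\delta .
\]
Choose $\mu_3$ so that $\ell_3(\lambda_1)=w$. Then
$\ell_3(\lambda_4)=w-6\alpha_1+\alpha_3=1-\beta$ by the definition of $w$, and
$\ell_3(\lambda_2)=w-8\alpha_1<0$. At units 5 and 6, $\ell_3$ equals
$w-4\alpha_1-2\xi\alpha_3$. If $\xi\ge1/50$, this is $(1-50\xi)/39\le0$. If
$\xi<1/50$, it is $\delta/2$, because the definitions of $w$ and $\delta$ imply
\[
(25-2\xi)w+\big(\tfrac{15}2-2\xi-4\xi^2\big)\delta=16 .
\]
At units 7 and 8, $\ell_3$ is smaller by $\alpha_3>\delta/2$, so it is
negative. This verifies \eqref{half}.

If $\xi\ge1/50$, then $\delta=0$ and $(I-B)\mathbf 1_D=0$, which proves (a). If
$\xi<1/50$, then $[N]$ is the only closed class, so $Q$ is invertible by Lemma
\ref{reduce}(a).

The population intercepts are zero. The estimator therefore imputes the first
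four entries of $v$ by minimizing $\Vert(I-B)v\Vert^2$, with the last four
fixed at their observed values. The matrix $B$ commutes with the permutations
$(12)(34)$ and $(56)(78)$. Hence it commutes with the orthogonal projection
that replaces each entry by the average of its pair, and the problem for pair
averages separates from the rest.

Let $\bar v_{12}$ and $\bar v_{34}$ be the imputed averages, and put
\[
x=\bar v_{34}-\bar v_{12},\qquad z=\delta(\bar v_{12}-\bar y_{56}),\qquad
d=\bar y_{78}-\bar y_{56}.
\]
The residuals of the four pairs are $-x$, $\beta x+z$, $-d$ and $\beta d-z$.
Their sum of squares is least at
\[
z=\frac{\beta(1+\beta^2)}{2+\beta^2}\,d,\qquad
x=-\frac{\beta^2}{2+\beta^2}\,d .
\]
The imputed average is $\bar v_{12}+x/2=\bar y_{56}+\omega d$, as claimed. The
error has loading $(0,0,\omega+2\xi+1/2)'$ and idiosyncratic variance
$1/4+\{\omega^2+(1-\omega)^2\}/2$, which gives \eqref{var}. As
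$\xi\uparrow1/50$, both $\beta$ and $\delta/(1-50\xi)$ have positive limits.
This gives the rate.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{sample}}]
Let $p_i$ be the demeaned series of unit $i$, divided by $\sqrt T$. If
$\widehat Q$ were singular, Lemma \ref{reduce}(a) would give a closed class
$G\ne[N]$ with at most three units. Each of its members uses at most two
donors, so its residual is nonzero by hypothesis. Lemma \ref{three} then gives
$h(G)<\infty$, which is a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{random}}]
By Lemma \ref{reduce}(a), failure requires a wholly treated closed class. By
Theorem \ref{classes}, we can select four units from each closed class other
than $[N]$. This gives at most $N/4$ disjoint quadruples, and each is wholly
treated with probability at most $(k/N)^4$. The first claim follows.

Now let $N\ge8$ be a multiple of four. Let $Z$ be the number of wholly treated
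sets in a partition of $[N]$ into quadruples. By the same argument, the failure
probability is at most $\Pr(Z\ge1)$. Equality holds when these quadruples are
the closed classes, since the indicator of each then lies in the kernel of
$I-B$. Theorem \ref{classes}(c) provides such a three-factor matrix. In falling
factorial notation,
\[
E[(Z)_j]=(N/4)_j\,\frac{(k)_{4j}}{(N)_{4j}}\to(c/4)^j
\quad\text{for each }j .
\]
So $Z$ converges in distribution to a Poisson variable with mean $c/4$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{inclusive}}]
Lemmas \ref{three} and \ref{two}, with $G=D$, give invertibility and the
bounds. If $|D|\ge4$ and $r\ge2$, Theorem \ref{classes}(b) makes $D$ a closed
class for all $\Sigma$ near some two-factor matrix. The rows of $I-B_{DD}$ then
sum to zero.
\end{proof}

\section{Primitive Assumptions}

CLW consider both stationary factors and stochastic trends. This appendix shows
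that our population results apply in the first setting and fail in the second.

\begin{condition}[stationary factors]\label{st}
The untreated outcomes are
$y_{i,t}(0)=\alpha_i+\eta_t+\lambda_i'f_t+\epsilon_{i,t}$. The process
$(f_t,\epsilon_t)$ is strictly stationary and ergodic with finite second
moments, and $\Sigma=\operatorname{cov}(\Lambda f_t+\epsilon_t)$ is positive
definite.
\end{condition}

Here $\Sigma$ is an $r$-factor matrix if $f_t$ has dimension $r$ and the
$\epsilon_{i,t}$ have positive variances and are uncorrelated with $f_t$ and
with each other at the same date. Serial correlation is allowed.

\begin{lemma}
Under Condition \ref{st}, $\widehat B\to B$ and $\widehat Q\to Q$ almost surely
as $T\to\infty$. If $\Sigma$ lies in the open set of Theorem \ref{main}, then
almost surely $\widehat Q$ is singular for all large $T$.
\end{lemma}

\begin{proof}
The intercept removes $\alpha_i$, and $\eta_t$ cancels because the weights sum
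to one. So $\widehat B$ solves \eqref{fit} for the sample covariance matrix of
$\Lambda f_t+\epsilon_t$. By the ergodic theorem, this matrix converges to
$\Sigma$ almost surely. The first claim follows by continuity, and the second
because the set is open.
\end{proof}

\begin{condition}[stochastic trends]\label{co}
The untreated outcomes are $Y_t(0)=\Lambda^1f_t^1+O_p(1)$, where $c'f_t^1$ is
not $O_p(1)$ for any $c\ne0$. The limiting weights $b_i\in W_i$ make
$(I-B)Y_t(0)$ stationary.
\end{condition}

\begin{lemma}
Under Condition \ref{co}, suppose that the convex hull of the rows of
$\Lambda^1$ has $J$ vertices. Then Assumption \ref{inv} requires at least $J$
never-treated units.
\end{lemma}

\begin{proof}
We have $(I-B)\Lambda^1f_t^1=O_p(1)$, so $B\Lambda^1=\Lambda^1$. A unit whose
trend loading is a vertex can therefore use only units with the same trend
loading. This gives $J$ disjoint closed groups, so the kernel of $I-B$ has
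dimension at least $J$. If $N-|D|<J$, the kernel contains a nonzero vector that
vanishes outside $D$, and $Q$ is singular by \eqref{eig}.
\end{proof}

Under Condition \ref{co}, a single never-treated unit is thus insufficient
unless all trend loadings coincide, however small the panel is.

\end{document}
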